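# A Pigeonhole Proof of the Consistency of Output Code Based Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ramaswamy, Srinivasan Babu, Agarwal and Williamson (2014) showed that an output code method with a strictly proper composite binary surrogate, suitably decoded, is calibrated for every loss matrix whose columns are spanned by the code and the all-ones vector. We give a short, self-contained proof of this theorem for both binary and probabilistic codes. By the pigeonhole principle, a wrongly decoded prediction must cross one of finitely many thresholds in some coordinate, and each crossing costs a fixed positive amount of surrogate risk. The proof uses no limits, continuity, compactness or convex analysis. In particular, it covers discontinuous surrogates, for which the last step of the original proof needs further justification.

**Keywords:** Multiclass learning, output codes, calibration, consistency, proper composite losses.

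## 1. Introduction

Output codes turn one multiclass learning problem into several binary ones (Dietterich and Bakiri, 1995; Allwein et al., 2000). Each column of a code matrix relabels the data, a binary learner is run on each relabeled sample, and a decoding rule combines the resulting scores into a multiclass prediction.

When does such a method approach the Bayes optimal error? The main theorem of Ramaswamy et al. (2014) gives a general sufficient condition; it is their Theorem 6, extended to probabilistic codes in their Theorem 8. Its conclusion is *calibration*: for each label distribution, the surrogate risk of wrongly decoded score vectors is bounded away from the optimum. It is easy to see that each such vector is suboptimal. The difficulty is to find one positive gap that serves for all of them. In this paper we obtain that gap as the smallest of finitely many positive numbers.

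### 1.1. Related Work

The original proof has three stages: the exact surrogate minimizer is decoded correctly; by continuity, so is a neighborhood of it; and outside this neighborhood the risk is bounded away from its minimum. The last stage is justified there by uniqueness of the minimizer and closedness of the complement of the neighborhood. These two facts alone do not give a gap. Compactness supplies one for lower semicontinuous losses, but the hypotheses also admit other losses (see Example 1).

The last stage can be completed using *order sensitivity*, the classical fact that a strictly proper risk increases as the estimate moves away from the truth (Nau, 1985). Fissler and Ziegel (2019, Section 2) prove this by a mixture argument and deduce that continuous risks have well-separated minimizers. They credit a one-dimensional version of the deduction to a preprint of Steinwart et al. (2014). Inserting that version into the original proof, coordinate by coordinate, gives the simplest complete earlier route that we know of, and the one closest to ours. We keep the mixture argument, which is not new, and replace all three stages by one pigeonhole step.

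Other analyses bound the target regret by the error in the estimated probabilities, and then bound this error by the surrogate regret. For the second step, Nowak-Vila et al. (2019) use Bregman representations with differentiable potentials, and Zhang et al. (2020) assume strong properness. Bao and Takatsu (2025) treat general strictly proper losses, using the Savage representation and moduli of convexity. Our Eq. (6) is the standard plug-in comparison with which such analyses begin.

Calibration has also been studied through property elicitation (Agarwal and Agarwal, 2015). General criteria of this kind are known for polyhedral surrogates (Finocchiaro et al., 2024) and for convex differentiable surrogates (Khurana et al., 2025). The surrogates considered here need not belong to either class.

### 1.2. Our Contributions

- We prove the calibration theorem at full strength, directly from the definition of strict properness. One argument handles binary and probabilistic codes, infinite scores, infinite or discontinuous losses, and arbitrary tie-breaking.
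- As a supplement, we derive a regret bound from the same ingredients. This gives consistency without the general theorem that calibration implies consistency.

**Organization.** Definitions are collected in Section 2. The theorem and its entire proof are in Section 3. Section 4 gives the regret bound, and Section 5 has closing remarks.

## 2. Preliminaries and Background

**Setup.** There are $n$ labels and $k$ predictions. We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the set of probability vectors in $\mathbb{R}^n$, and $\mathbf{e}_n$ for the all-ones vector. A target loss $\ell:[n]\times[k]\to\mathbb{R}_+$ is identified with a matrix $\mathbf{L}$ with columns $\boldsymbol{\ell}_1,\dots,\boldsymbol{\ell}_k$. We use the conventions $0\cdot\infty=0$ and $\inf\emptyset=\infty$.

**Calibration.** For a surrogate $\psi:[n]\times\mathcal{C}\to[0,\infty]$, let $L_\psi(\mathbf{p},\mathbf{u})=\sum_y p_y\,\psi(y,\mathbf{u})$. Given $\mathrm{decode}:\mathcal{C}\to[k]$, the pair $(\psi,\mathrm{decode})$ is *$\ell$-calibrated* if every $\mathbf{p}\in\Delta_n$ satisfies

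$$
\inf_{\mathbf{u}\in\mathcal{C}:\ \mathrm{decode}(\mathbf{u})\notin\operatorname{argmin}_t\mathbf{p}^\top\boldsymbol{\ell}_t}L_\psi(\mathbf{p},\mathbf{u})\;>\;\inf_{\mathbf{u}\in\mathcal{C}}L_\psi(\mathbf{p},\mathbf{u}).
$$

**Proper Composite Losses.** A binary surrogate on $\mathcal{V}\subseteq[-\infty,\infty]$ is a pair of functions $\phi_1,\phi_{-1}:\mathcal{V}\to[0,\infty]$. Let $\lambda:[0,1]\to\mathcal{V}$ be a strictly increasing link with inverse $\lambda^{-1}:\mathcal{V}\to[0,1]$; both act on vectors componentwise. The risk of estimating $q$ when the true probability is $\eta$ is

$$
C(\eta,q)=\eta\,\phi_1(\lambda(q))+(1-\eta)\,\phi_{-1}(\lambda(q)).
$$

The surrogate is *strictly proper composite* with link $\lambda$ (Reid and Williamson, 2010) if

$$
C(\eta,\eta)<C(\eta,q)\qquad\text{for all distinct }\eta,q\in[0,1]. \tag{1}
$$

In particular, $C(\eta,\eta)$ is then finite. Note also that $C$ preserves convex combinations in its first argument, even when some values are infinite.

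**Code-Based Surrogates.** For $\mathbf{M}\in[0,1]^{n\times d}$, the $(\mathbf{M},\phi_1,\phi_{-1})$ *code-based surrogate* on $\mathcal{C}=\mathcal{V}^d$ is

$$
\psi(y,\mathbf{u})=\sum_{j=1}^d\Big(M_{yj}\,\phi_1(u_j)+(1-M_{yj})\,\phi_{-1}(u_j)\Big). \tag{2}
$$

A binary code $\mathbf{M}'\in\{\pm1\}^{n\times d}$ corresponds to $\mathbf{M}=\frac12(\mathbf{M}'+1)$, for which (2) reads $\sum_j\phi_{M'_{yj}}(u_j)$.

## 3. Calibration of Output Codes for General Multiclass Losses

The following statement contains both forms of the theorem.

**Theorem 1 (Ramaswamy et al., 2014)** *Let $\ell:[n]\times[k]\to\mathbb{R}_+$ and $\mathbf{M}\in[0,1]^{n\times d}$, and suppose that $\boldsymbol{\beta}_t\in\mathbb{R}^d$ and $\gamma_t\in\mathbb{R}$ satisfy*

$$
\boldsymbol{\ell}_t=\mathbf{M}\boldsymbol{\beta}_t+\gamma_t\mathbf{e}_n\qquad\forall t\in[k]. \tag{3}
$$

*Let $(\phi_1,\phi_{-1})$ be strictly proper composite with link $\lambda$, let $\psi$ be given by (2), and let $\mathrm{decode}:\mathcal{V}^d\to[k]$ be any mapping with*

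$$
\mathrm{decode}(\mathbf{u})\in\operatorname{argmin}_{t\in[k]}\ \lambda^{-1}(\mathbf{u})^\top\boldsymbol{\beta}_t+\gamma_t .
$$

*Then $(\psi,\mathrm{decode})$ is $\ell$-calibrated.*

**Proof** We first observe that

$$
C(\eta,r)<C(\eta,q)\qquad\text{whenever $r$ lies strictly between $\eta$ and $q$.} \tag{4}
$$

Otherwise, the inequality $C(z,q)\le C(z,r)$ holds at $z=\eta$. By (1) it also holds at $z=q$. Hence it holds at their convex combination $z=r$, contradicting (1).

Now fix $\mathbf{p}\in\Delta_n$ and $s\in\operatorname{argmin}_t\mathbf{p}^\top\boldsymbol{\ell}_t$. Put $\boldsymbol{\eta}=\mathbf{M}^\top\mathbf{p}\in[0,1]^d$ and $g_t=\mathbf{p}^\top(\boldsymbol{\ell}_t-\boldsymbol{\ell}_s)$. Writing $\mathbf{q}=\lambda^{-1}(\mathbf{u})$, we have from (2) and (3) that

$$
L_\psi(\mathbf{p},\mathbf{u})=\sum_{j=1}^d C(\eta_j,q_j),\qquad \mathbf{p}^\top\boldsymbol{\ell}_t=\boldsymbol{\eta}^\top\boldsymbol{\beta}_t+\gamma_t . \tag{5}
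$$

By (1), the minimum of $L_\psi(\mathbf{p},\cdot)$ is $L^*=\sum_jC(\eta_j,\eta_j)<\infty$.

Let $t=\mathrm{decode}(\mathbf{u})$. Then $\mathbf{q}^\top\boldsymbol{\beta}_s+\gamma_s\ge\mathbf{q}^\top\boldsymbol{\beta}_t+\gamma_t$, which by (5) says that

$$
\sum_{j=1}^d(\beta_{sj}-\beta_{tj})(q_j-\eta_j)\;\ge\;g_t . \tag{6}
$$

If $t$ is suboptimal, then $g_t>0$, so some term of this sum exceeds $g_t/(2d)$. For its index $j$, the threshold

$$
r_{tj}=\eta_j+\frac{g_t}{2d\,(\beta_{sj}-\beta_{tj})}
$$

lies strictly between $\eta_j$ and $q_j$, since $(q_j-\eta_j)/(r_{tj}-\eta_j)>1$. Therefore, by (1) and (4),

$$
L_\psi(\mathbf{p},\mathbf{u})-L^*\;\ge\;C(\eta_j,q_j)-C(\eta_j,\eta_j)\;>\;C(\eta_j,r_{tj})-C(\eta_j,\eta_j)\;>\;0 .
$$

The last difference depends on $\mathbf{u}$ only through $(t,j)\in[k]\times[d]$, so it takes finitely many values. Thus $L_\psi(\mathbf{p},\mathbf{u})-L^*$ is bounded below by a positive constant over all wrongly decoded $\mathbf{u}$. ■

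The statements of Ramaswamy et al. (2014) are recovered by substitution.

**Binary Codes (their Theorem 6).** Suppose the columns of $\mathbf{L}$ lie in the column space of $[\mathbf{M}',\mathbf{e}_n]$, where $\mathbf{M}'\in\{\pm1\}^{n\times d}$. For $\mathbf{M}=\frac12(\mathbf{M}'+1)$, the matrix $[\mathbf{M},\mathbf{e}_n]$ has the same column space, so (3) has a solution. Theorem 1 applies to every solution, with the same surrogate and decoding as theirs. The one-vs-all method for the 0-1 loss is the case where $\mathbf{M}$ is the identity, $-\boldsymbol{\beta}_t$ is the $t$-th unit vector, and $\gamma_t=1$.

**Probabilistic Codes (their Theorem 8).** Suppose $\ell(y,t)=\boldsymbol{\alpha}_y^\top\mathbf{b}_t+c_t$. Their code is $M_{yj}=(\alpha_{yj}-\alpha_{\min})/Z$, where $\alpha_{\min}=\min_{y,j}\alpha_{yj}$ and $Z=\sum_{y,j}(\alpha_{yj}-\alpha_{\min})$. Their decoding uses $\boldsymbol{\beta}_t=Z\mathbf{b}_t$ and $\gamma_t=c_t+\alpha_{\min}\sum_jb_{tj}$, and these coefficients satisfy (3).

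The next example shows that continuity of the link does not give the regularity needed for a direct compactness argument.

**Example 1 (A Discontinuous Strictly Proper Loss)** *Let $\mathcal{V}=[0,1]$, let $\lambda$ be the identity, and set*

$$
\phi_1(v)=(1-v)^2+\mathbf{1}(v\le\tfrac12),\qquad\phi_{-1}(v)=v^2+\mathbf{1}(v>\tfrac12).
$$

*The quadratic part of $C(\eta,\cdot)$ is uniquely minimized at $\eta$, and the indicator part is also minimized there. So (1) holds, and the surrogate meets all the hypotheses of Ramaswamy et al. (2014). However, $C(\frac34,\cdot)$ drops by $\frac12$ immediately to the right of $\frac12$, so it is not lower semicontinuous. The proof above applies to this loss unchanged.*

## 4. Consistency via a Regret Transfer Bound

Ramaswamy et al. (2014) pass from calibration to consistency by citing a general equivalence. For code-based surrogates, (4) and (6) give consistency directly. The finite grid used below plays the role of the integral over thresholds in Schervish (1989).

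As usual, all mappings in this section are assumed measurable. For a distribution $D$ on $\mathcal{X}\times[n]$ and a classifier $h:\mathcal{X}\to[k]$, let $\mathrm{regret}^\ell_D[h]$ be $\mathbf{E}_{(x,y)\sim D}[\ell(y,h(x))]$ minus its infimum over all classifiers. Define $\mathrm{regret}^\psi_D[\mathbf{f}]$ for $\mathbf{f}:\mathcal{X}\to\mathcal{V}^d$ in the same way. For $0<b<1$, finiteness of $C(b,b)$ makes both $\phi_{\pm1}(\lambda(b))$ finite. In particular, the optimal surrogate error is finite.

**Theorem 2** *In the setting of Theorem 1, let $R(a,b)=C(a,b)-C(a,a)$ and $B=\max_{s,t}\|\boldsymbol{\beta}_s-\boldsymbol{\beta}_t\|_1$. For an integer $N\ge3$, let $\kappa_N\in(0,\infty)$ be the minimum of $R(a,b)$ over distinct $a,b\in\{\frac1N,\dots,\frac{N-1}{N}\}$. Then for all $D$ and $\mathbf{f}$,*

$$
\mathrm{regret}^\ell_D[\mathrm{decode}\circ\mathbf{f}]\;\le\;B\left(\frac2N+\frac{\mathrm{regret}^\psi_D[\mathbf{f}]}{\kappa_N}\right).
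$$

**Proof** Let $\eta,q\in[0,1]$ with $|q-\eta|>2/N$. There are grid points $a,b$ such that the sequence $\eta,a,b,q$ is strictly monotone. The real affine function $A(z)=C(z,b)-C(z,a)$ satisfies $A(b)<0<A(a)$ by (1), so $A(\eta)>A(a)$. Together with (4) and (1), this gives

$$
R(\eta,q)\;\ge\;C(\eta,b)-C(\eta,a)\;=\;A(\eta)\;>\;A(a)\;\ge\;\kappa_N .
$$

Since $|q-\eta|\le1$, it follows that $|q-\eta|\le 2/N+R(\eta,q)/\kappa_N$ for all $\eta,q\in[0,1]$. In the notation of the previous proof, (6) now yields

$$
g_{\mathrm{decode}(\mathbf{u})}\;\le\;B\max_j|q_j-\eta_j|\;\le\;B\left(\frac2N+\frac{L_\psi(\mathbf{p},\mathbf{u})-L^*}{\kappa_N}\right).
$$

Take $\mathbf{p}=\mathbf{p}(x)$, the conditional label distribution, and $\mathbf{u}=\mathbf{f}(x)$, and average over $x$. This gives the claim, because both optimal errors are attained by pointwise minimizers, namely $x\mapsto\min\operatorname{argmin}_t\mathbf{p}(x)^\top\boldsymbol{\ell}_t$ and $x\mapsto\lambda(\mathbf{M}^\top\mathbf{p}(x))$. ■

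Since $N$ is arbitrary, the target regret tends to zero whenever the surrogate regret does. The same holds for convergence in probability.

## 5. Conclusion and Future Directions

Calibration of output codes follows from two elementary facts: a wrong decoding pushes some coordinate past one of finitely many thresholds, and overshooting a threshold costs more than stopping at it. The pigeonhole step relies on the surrogate being a sum of binary losses. It would be interesting to know which non-separable surrogates admit a similarly finite argument.

## References

Arpit Agarwal and Shivani Agarwal. On consistent surrogate risk minimization and property elicitation. In *Conference on Learning Theory*, 2015.

Erin L. Allwein, Robert E. Schapire, and Yoram Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *Journal of Machine Learning Research*, 1:113–141, 2000.

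Han Bao and Asuka Takatsu. Proper losses regret at least 1/2-order. *Journal of Machine Learning Research*, 26, 2025. arXiv:2407.10417.

Thomas G. Dietterich and Ghulum Bakiri. Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, 2:263–286, 1995.

Jessie Finocchiaro, Rafael M. Frongillo, and Bo Waggoner. An embedding framework for the design and analysis of consistent polyhedral surrogates. *Journal of Machine Learning Research*, 25:1–60, 2024.

Tobias Fissler and Johanna F. Ziegel. Order-sensitivity and equivariance of scoring functions. *Electronic Journal of Statistics*, 13(1), 2019. arXiv:1711.09628.

Drona Khurana, Anish Thilagar, Dhamma Kimpara, and Rafael Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

Robert F. Nau. Should scoring rules be 'effective'? *Management Science*, 31(5):527–535, 1985.

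Alex Nowak-Vila, Francis Bach, and Alessandro Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

Harish G. Ramaswamy, Balaji Srinivasan Babu, Shivani Agarwal, and Robert C. Williamson. On the consistency of output code based learning algorithms for multiclass learning problems. In *Conference on Learning Theory*, 2014.

Mark D. Reid and Robert C. Williamson. Composite binary losses. *Journal of Machine Learning Research*, 11:2387–2422, 2010.

Mark J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17(4):1856–1879, 1989.

Ingo Steinwart, Chloé Pasin, Robert C. Williamson, and Siyu Zhang. Elicitation and identification of properties. In *Conference on Learning Theory*, 2014.

Mingyuan Zhang, Harish G. Ramaswamy, and Shivani Agarwal. Convex calibrated surrogates for the multi-label F-measure. In *International Conference on Machine Learning*, 2020.
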